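\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{The sharp gap between local and global minimizers of the first eigenvalue of a two-phase conductor in a smooth domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the homogenized problem of mixing two conductors of equal mass density, in given proportions, so as to minimize the first Dirichlet eigenvalue. Let $\kappa>1$ be the ratio of the conductivities. On every smooth bounded domain in $\mathbb{R}^N$, $N\ge2$, we prove that the worst ratio of the value at an $L^1$-local minimizer to the optimal value, over all proportions, is of order $\kappa^{1-2/N}$. The constants in the upper and lower bounds depend only on the domain. In the plane, every such local minimizer is therefore optimal up to a factor independent of the contrast and the proportions. For $N\ge3$ and large contrast, every smooth bounded domain, including the ball, carries suboptimal local minimizers for some proportions, and at least two global minimizers for some proportion.
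\end{abstract}

\section{Introduction}

In two-phase optimal design, two materials with conductivities $0<c_1<c_2$ are distributed in a domain $\Omega$. Homogenization replaces the region occupied by material 2 with a local volume fraction $\theta$, and the resulting relaxed problem has a solution \cite{allaire02}. This solution is usually sought by a descent method. It is therefore important to know how a local optimum compares with a global one.

For the maximization of the first eigenvalue, Nishioka \cite{nishioka} proved that the objective is pseudo-concave, so that all stationary points are globally optimal. As noted there, the argument does not cover the corresponding minimization problem of Cox and Lipton \cite{cox96}, which involves the harmonic mean of the conductivities. For equal mass densities, this problem is
\begin{equation}\label{P}
\begin{aligned}
&\min_{\theta\in L^\infty(\Omega)}&&\lambda_1(\theta)=\inf_{u\in H^1_0(\Omega)\setminus\{0\}}
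\frac{\int_\Omega\big(\frac{1-\theta}{c_1}+\frac{\theta}{c_2}\big)^{-1}|\nabla u|^2dx}{\int_\Omega u^2dx}\\
&\ \ \text{s.t.}&&0\le\theta\le1\ \text{a.e.},\qquad\int_\Omega\theta\,dx=\gamma,
\end{aligned}
\end{equation}
where $0<\gamma<|\Omega|$. Throughout, $\Omega\subset\mathbb{R}^N$, $N\ge2$, is bounded, connected, open, and of class $C^\infty$.

Earlier work on Problem \eqref{P} mainly concerns global minimizers. In a ball there is a radial $0$-$1$ minimizer \cite{alvino89,conca09}, whose structure at low contrast is described in \cite{conca12,laurain14}. Casado-D\'iaz \cite{casado15,casado17} proved regularity results for the relaxed problem. He also showed that, among smooth domains with connected boundary, only balls admit $0$-$1$ minimizers. For related eigenvalue problems, non-uniqueness by symmetry breaking is established in \cite{chanillo00}, and the local stability of radial designs is studied in \cite{cristoforoni26}. We know of no earlier quantitative comparison of local and global minimizers of \eqref{P}.

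Set $\kappa=c_2/c_1$. Let $\Gamma(\kappa)$ be the supremum, over all $\gamma$ and all $L^1$-local minimizers $\theta$, of the ratio of $\lambda_1(\theta)$ to the optimal value. The trivial bounds are $1\le\Gamma(\kappa)\le\kappa$. Our main result, Theorem \ref{thm_gap}, is
\[
C^{-1}\kappa^{1-2/N}\le\Gamma(\kappa)\le C\kappa^{1-2/N},\qquad C=C(\Omega).
\]
Thus the local-to-global property survives in the plane up to a constant factor, and it fails by an unbounded factor on every smooth domain of higher dimension. For $N\ge3$ we prove two further results. At large contrast, the global minimizer is not unique for some $\gamma$ (Theorem \ref{thm_nonunique}). On convex domains, the ratio is bounded once the volume of material 1 exceeds a constant multiple of $1/(\kappa-1)$ (Theorem \ref{thm_gap}).

The main work is the upper bound. We approximate the eigenfunction of a local minimizer by solutions of quasilinear equations with Morse index at most two, and we estimate these solutions uniformly in the ellipticity ratio. Several tools come from the theory of stable solutions. The test function $|\nabla u|\zeta$ is due to Sternberg and Zumbrun \cite{sternberg98}; see \cite{farina08} for quasilinear equations. It is combined with an integration by parts to obtain higher integrability in \cite{cabre20}. The subtraction of a normal derivative near the boundary appears in \cite{erneta24}, and coverings by stable regions are used for solutions of finite index in \cite{figalli24}. Here we need a weight adapted to the loss of ellipticity in the gray region and, in the plane, a second family of test functions that separates the levels of $u$.

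The upper bound uses second-order information, and we do not claim it for arbitrary stationary points. Unequal mass densities and elasticity are not treated.

Section \ref{sec_theory} bounds the eigenvalue at a local minimizer. Section \ref{sec_app} estimates the optimal value, constructs suboptimal local minimizers, and deduces the results above.

\subsection*{Notation}
\begin{itemize}
\item By scaling, $c_2=1$. We set $v=|\Omega|-\gamma$ and $m=(\kappa-1)v$.
\item We use the resistivity $r=1+(\kappa-1)(1-\theta)$ as the design variable. It ranges over $\cR_m=\{r\in L^\infty(\Omega)\mid1\le r\le\kappa,\ \int(r-1)=m\}$.
\item $E(r,u)=\int|\nabla u|^2/r$. We write $\lambda(r)$ for $\lambda_1(\theta)$ and $\lambda_*$ for the optimal value.
\item $\Lambda$ is the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$, so that $\Lambda/\kappa\le\lambda(r)\le\Lambda$.
\item $X\lesssim Y$ means $X\le CY$. Constants $c,C>0$ depend only on $\Omega$.
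\item Integrals are restricted to $\Omega$, functions in $H^1_0(\Omega)$ are extended by zero, $\|\cdot\|$ is the $L^2$ norm, and $B_s$ is a ball of radius $s$.
\end{itemize}

\section{The first eigenvalue at a local minimizer}\label{sec_theory}

\subsection{Preliminary results on local minimizers}

\begin{dfn}[local minimizer]
A design $r\in\cR_m$ is an \emph{$L^1$-local minimizer} (resp.\ a \emph{weak$^*$ local minimizer}) if it minimizes $\lambda$ on a neighborhood of $r$ in $\cR_m$ for the $L^1$ (resp.\ weak$^*$) topology.
\end{dfn}

Every weak$^*$ local minimizer is an $L^1$-local minimizer. The formula
\begin{equation}\label{dual}
E(r,u)=\sup_{X\in L^2(\Omega)^N}\int\big(2X\cdot\nabla u-r|X|^2\big)
\end{equation}
shows that $E$ is convex. It also shows that $E$ is lower semicontinuous under weak$^*$ convergence of $r$ and weak $H^1_0$ convergence of $u$. In particular, global minimizers exist.

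The optimality system of \eqref{P} is degenerate. We therefore express the second-order condition through a smooth approximation.

\begin{prp}[approximation with Morse index at most two]\label{prp_approx}
Let $\kappa\ge8$, let $r$ be an $L^1$-local minimizer, and let $\lambda=\lambda(r)$. There is a positive first eigenfunction $u$ such that
\begin{equation}\label{clip}
r=P_0(|\nabla u|),\qquad P_0(w)=\min\{\max\{w,1\},\kappa\}.
\end{equation}
Moreover, along a sequence $\eps\to0$, there are functions $0\le u_\eps\in C^2(\overline\Omega)\cap H^1_0(\Omega)$ and $f_\eps\in C(\overline\Omega)\cap H^1_0(\Omega)$, numbers $\lambda_\eps\to\lambda$, and nondecreasing functions $P_\eps:[0,\infty)\to(1,\kappa)$, smooth in $w^2$, with the following properties.
\begin{itemize}
\item[(a)] $u_\eps\to u$ and $f_\eps\to0$ in $H^1_0(\Omega)$, and $\sigma_\eps=\nabla u_\eps/P_\eps(|\nabla u_\eps|)$ satisfies
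\begin{equation}\label{state}
-\dv\sigma_\eps=\lambda u_\eps+f_\eps.
\end{equation}
\item[(b)] $P_\eps\to P_0$ locally uniformly. The function $S_\eps(w)=w/P_\eps(w)$ satisfies $0<S_\eps'\le1/P_\eps$, and $S_\eps'\to0$ uniformly on $[2,\kappa/2]$. The function $R_\eps(w)=\int_2^{\max\{w,2\}}P_\eps S_\eps'\,dt$ satisfies
\begin{equation}\label{Rbound}
0\le R_\eps\le w,\qquad R_\eps^2\le3w^2P_\eps S_\eps'.
\end{equation}
\item[(c)] Let $a_\eps$ be the Jacobian of $X\mapsto X/P_\eps(|X|)$ at $\nabla u_\eps$. On the Lipschitz functions vanishing on $\partial\Omega$, the form
\[
Q_\eps(\varphi)=\int\big(a_\eps\nabla\varphi\cdot\nabla\varphi-\lambda_\eps\varphi^2\big)
\]
is nonnegative on a subspace of codimension at most two.
\end{itemize}
\end{prp}

\begin{proof}
\emph{Step 1: the multiplier.} Let $u$ be any positive first eigenfunction. For $r'\in\cR_m$ near $r$ we have $E(r',u)\ge\lambda(r')\|u\|^2\ge E(r,u)$. By convexity, $r$ minimizes $E(\cdot,u)$ on $\cR_m$. Hence there is $L\in\mathbb{R}$ such that $r(x)$ minimizes $t\mapsto|\nabla u(x)|^2/t+Lt$ on $[1,\kappa]$ for a.e.\ $x$.

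Every such $L$ is positive. Otherwise $r=\kappa$ wherever $\nabla u\ne0$, so $-\Delta u=\kappa\lambda u$. Then $\nabla u\ne0$ a.e.\ by analyticity, and $r\equiv\kappa$, which is not admissible. The pointwise minimizer is therefore unique, and $r$ is the only minimizer of $E(\cdot,u)$ on $\cR_m$.

\emph{Step 2: localization.} Choose $0\le\beta\in C([1,\kappa])$ with
\[
\beta''(t)=1+\frac1{\kappa-t}+\frac{\chi(t)}{t-1},
\]
where $\chi\ge0$ is smooth, equals $1$ near $1$, and vanishes for $t\ge3/2$. Then $\beta'$ maps $(1,\kappa)$ onto $\mathbb{R}$, and $\beta''$ increases on $[3/2,\kappa)$. Set $\mathcal B(r')=\int\beta(r')$.

Suppose that $r_n\in\cR_m$ and $u_n\in H^1_0(\Omega)$ satisfy
\begin{equation}\label{seq}
\|u_n-u\|\to0,\quad\limsup E(r_n,u_n)\le E(r,u),\quad\limsup\mathcal B(r_n)\le\mathcal B(r).
\end{equation}
By \eqref{dual} and Step 1, $r_n$ converges weakly$^*$ to $r$. Since $\beta(t)-t^2/2$ is convex, $\limsup\|r_n\|\le\|r\|$, and so $r_n\to r$ in $L^2$. Arguing by contradiction with local minimality, we obtain $\delta>0$ such that $E(r',u')\ge\lambda\|u'\|^2$ on
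\[
K=\{(r',u')\in\cR_m\times H^1_0(\Omega)\mid\|u'-u\|\le\delta,\ \mathcal B(r')\le\mathcal B(r)+\delta\}.
\]

\emph{Step 3: penalization.} Let $(r_\eps,u_\eps)$ minimize over $K$ the functional
\[
J_\eps=E(r',u')-\lambda\|u'\|^2+\|u'-u\|^4+(\mathcal B(r')-\mathcal B(r))_+^3+\eps\mathcal B(r').
\]
Replacing $u_\eps$ by $|u_\eps|$, we may assume $u_\eps\ge0$. The minimum is at most $\eps\mathcal B(r)$, so \eqref{seq} holds as $\eps\to0$. Thus $r_\eps\to r$ in $L^2$, and the two inequalities defining $K$ are eventually strict.

Variation in $u'$ gives $-\dv(\nabla u_\eps/r_\eps)=\lambda u_\eps+f_\eps$ with $f_\eps=2\|u_\eps-u\|^2(u-u_\eps)$. Hence $f_\eps\to0$ and $u_\eps\to u$ in $H^1_0(\Omega)$.

Variation in $r'$ along segments shows that $r_\eps$ minimizes $E(\cdot,u_\eps)+\tau\mathcal B$ on $\cR_m$, where $\tau=\eps+3(\mathcal B(r_\eps)-\mathcal B(r))_+^2\to0$. Hence $r_\eps=P_\eps(|\nabla u_\eps|)$, where $P_\eps(w)$ minimizes $w^2/t+L_\eps t+\tau\beta(t)$ for some $L_\eps\in\mathbb{R}$. Omitting the subscript, we have $S^2=L_\eps+\tau\beta'(P)$. The implicit function theorem shows that $P$ is nondecreasing and smooth in $w^2$, and that
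\begin{equation}\label{elast}
PS'=\frac{y}{2S^2+y},\qquad y=\tau P\beta''(P).
\end{equation}

The quotient in \eqref{elast} is positive and tends to $1$ as $w\to0$ and as $w\to\infty$. For fixed $\eps$, the map $X\mapsto X/P(|X|)$ is thus smooth, with a bounded and uniformly positive definite Jacobian. The functions $u$ and $u_\eps$ are H\"older continuous on $\overline\Omega$ \cite[Theorems 8.15 and 8.29]{gt}. A bounded $H^1_0$ solution of such a quasilinear equation with H\"older right-hand side belongs to $C^{1,\alpha}(\overline\Omega)$ \cite{lieberman88}, and then to $C^2(\overline\Omega)$ by Schauder theory. This proves (a).

\emph{Step 4: the second variation.} The range of $r_\eps$ is a compact subset of $(1,\kappa)$. Given $\varphi$, set $k=2\sigma_\eps\cdot\nabla\varphi/(2S^2+y)$, and impose the two linear conditions $\int k=\int\beta'(r_\eps)k=0$. Then $(r_\eps+tk,u_\eps+t\varphi)\in K$ for small $|t|$. The coefficient of $t^2$ in $J_\eps$ is nonnegative and is at most
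\[
\int\Big(\frac{|\nabla\varphi-k\sigma_\eps|^2}{r_\eps}+\frac\tau2\beta''(r_\eps)k^2\Big)-\big(\lambda-6\|u_\eps-u\|^2\big)\|\varphi\|^2.
\]
By \eqref{elast}, the integrand equals $a_\eps\nabla\varphi\cdot\nabla\varphi$. This proves (c).

\emph{Step 5: normalization.} Pass to a subsequence along which $r_\eps$ and $\nabla u_\eps$ converge a.e.\ and $L_\eps\to L\in[-\infty,\infty]$. An infinite limit would give $r\equiv1$ or $r\equiv\kappa$. Thus $L$ is a multiplier as in Step 1, and $L>0$. Divide $u,u_\eps,f_\eps$ by $\sqrt L$, and divide $L_\eps,\tau$ by $L$. This preserves (a), (c) and \eqref{elast}, and it gives $L=1$. Now \eqref{clip} holds and $P_\eps\to P_0$ locally uniformly.

On $[2,\kappa/2]$ we have $y\to0$ and $S\to1$ uniformly, so $S'\to0$ there. For small $\eps$ we have $P(2)\ge3/2$. For $w\ge2$, the monotonicity of $\beta''$ then gives $S(w)^2-S(2)^2\le\min\{S^2,y\}$. Therefore
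\[
R(w)\le P(w)\big(S(w)-S(2)\big)\le w\min\{1,y/S^2\}\le3wPS',
\]
which implies \eqref{Rbound}.
\end{proof}

For the eigenfunction in \eqref{clip}, we set
\begin{gather*}
w=|\nabla u|,\quad\sigma=\nabla u/r,\quad e=w^2/r,\quad U=\lambda u,\quad\mu=\lambda e,\\
M=\int U^2=\int\mu,\qquad h=(\kappa\lambda)^{-1/2}.
\end{gather*}
Then $-\dv\sigma=U$. Formula \eqref{clip} gives $r-1\le e$ and
\begin{equation}\label{basic}
\lambda m\le M,\qquad|\sigma-\nabla u/\kappa|\le1,\qquad|\sigma|\le1+h\sqrt\mu.
\end{equation}
Our aim is to bound $M$. Until the end of Section \ref{sec_second}, we assume $h\le h_0$, where $h_0=h_0(\Omega)<1$ is small. In particular, $\kappa\ge1/(\Lambda h_0^2)\ge8$.

\begin{prp}[first-order estimates]\label{prp_first}
We have $U\lesssim1/h$. If $h\le s\le1$, then $\int_{B_s}U\lesssim s^{N-1}$. If, in addition, $0\le\zeta\le1$ is supported in $B_s$ and $|\nabla\zeta|\lesssim1/s$, then
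\begin{equation}\label{energy}
\int\mu\zeta^2\lesssim\int U^2\zeta^2+s^{N-2}.
\end{equation}
\end{prp}

\begin{proof}
By \eqref{basic}, $V(x)=hU(hx)$ solves $-\Delta V=V+\dv X$ in $\Omega/h$, with $|X|\le1$. Suppose that $A=\max V\ge1$. The interior and boundary H\"older estimates \cite[Sections 8.9 and 8.10]{gt} give $|V(x)-V(x')|\lesssim A|x-x'|^\alpha$ for $|x-x'|\le1$, uniformly in $h$. Hence $V\ge A/2$ on a ball $B_c\subset\Omega/h$.

If $h_0$ is small, the interior ball condition provides a ball $B'$ with $B_c\subset B'\subset\Omega/h$ whose first Dirichlet eigenvalue is $1/2$. Let $\psi$ be its positive eigenfunction with maximum $1$. Since $V\ge0$ on $\partial B'$,
\[
\int_{B'}(V\psi-X\cdot\nabla\psi)=\int_{B'}\nabla V\cdot\nabla\psi\le\frac12\int_{B'}V\psi,
\]
where these integrals are over all of $B'$. Thus $A\lesssim1$.

Testing the eigenvalue equation with $U\zeta^2$ and using \eqref{basic} gives
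\begin{equation}\label{cacc}
\int\mu\zeta^2\le2\int U^2\zeta^2+4\int U\zeta|\nabla\zeta|+4h^2\int U^2|\nabla\zeta|^2.
\end{equation}
Consequently, $\int_{B_h}\mu\lesssim h^{N-2}$ and $\int_{B_h}|\sigma|\lesssim h^N$ on every ball of radius $h$.

Let $d$ be the distance to $\partial\Omega$, and let $\xi$ be a standard cutoff between $B_s$ and $B_{2s}$. The ball $B_{2s}$ is covered by $C(s/h)^N$ balls of radius $h$, and $B_{2s}\cap\{d<h\}$ is covered by $C(s/h)^{N-1}$ such balls. Testing $-\dv\sigma=U$ with $\xi\min\{d/h,1\}$ therefore yields $\int_{B_s\cap\{d\ge h\}}U\lesssim s^{N-1}$. The same bound holds on $B_s\cap\{d<h\}$ because $U\lesssim1/h$. Inserting these bounds in \eqref{cacc} proves \eqref{energy}.
\end{proof}

\subsection{Estimates from the approximate problems}\label{sec_second}

When we compute with $u_\eps$, we omit $\eps$ from $u,f,w,\sigma,e,a,P,S,R$. The symbol $o(1)$ refers to $\eps\to0$ with all other data fixed. On $\{w>0\}$, set $\nu=\nabla u/w$. Then
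\[
\sigma=S\nu,\qquad e=Sw=PS^2,\qquad a=S'\,\nu\otimes\nu+P^{-1}(I-\nu\otimes\nu).
\]
Write $u_i=\partial_iu$, $|X|_a^2=aX\cdot X$, and $|\nabla\nu|_a^2=\sum_i|\nabla\nu_i|_a^2$. We have $w^2|X|_a^2\le e|X|^2$ and, in the weak sense,
\begin{equation}\label{diff}
-\dv(a\nabla u_i)=\lambda u_i+\partial_if.
\end{equation}
Fix a smooth vector field $n$ on $\overline\Omega$ with $|n|\le1$ that equals the inner unit normal on $\partial\Omega$. Since $u\ge0$, we have $\nabla u=wn$ on $\partial\Omega$.

By Proposition \ref{prp_approx}(c), $Q_\eps$ cannot be negative on three functions whose pairwise products vanish. This leads to the key estimate, which is stated for the limiting eigenfunction.

\begin{prp}[estimates on a covering]\label{prp_cover}
There are finitely many points $x_j\in\Omega$ and radii $s_j\in[h,1]$ with the following properties. The balls $D_j=B(x_j,s_j/4)$ cover $\Omega$, the doubled balls $2D_j$ have overlap at most $C$, and for each $t>0$ at most $C$ of the radii lie in $[t,2t]$. Moreover, with $p=2N/(N-1)$,
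\begin{gather}
\int_{D_j}U|\nabla U|\lesssim\frac1{s_j}\int_{2D_j}(\mu+U^2+\lambda U),\label{cov1}\\
\int_{D_j}U|\nabla U|\lesssim s_j^{N-3},\qquad\int_{D_j}U^p\lesssim s_j^{N-p}.\label{cov2}
\end{gather}
\end{prp}

\begin{proof}
Call a ball stable if $Q_\eps(\varphi)\ge0$ for all Lipschitz $\varphi$ vanishing on $\partial\Omega$ and outside the ball. In Steps 1 and 2 we work with $u_\eps$, and $\zeta\ge0$ is a Lipschitz function supported in a stable ball. It need not vanish on $\partial\Omega$.

\emph{Step 1: a curvature bound.} Set
\[
g=1-n\cdot\nu,\qquad z=w-n\cdot\nabla u=gw,\qquad b=\sum_iu_i\nabla n_i.
\]
Then $0\le g\le2$, $|\nu-n|^2\le2g$, $|b|_a\lesssim\sqrt e$, and
\begin{equation}\label{gradg}
\nabla g=\sum_i(\nu_i-n_i)\nabla\nu_i-\frac bw,\qquad\sum_i(\nu_i-n_i)\nabla u_i=\nabla z+b.
\end{equation}
The functions $z$ and $(\nu_i-n_i)z$, set to zero on $\{w=0\}$, are Lipschitz and vanish on $\partial\Omega$. Their gradients vanish a.e.\ on $\{w=0\}$, so we can omit this set from the integrals below.

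Test \eqref{diff} with $(\nu_i-n_i)z\zeta^2$ and sum over $i$. Using \eqref{gradg} and $\nabla u_i=\nu_i\nabla w+w\nabla\nu_i$, we obtain
\begin{align*}
\lambda\int z^2\zeta^2+o(1)={}&\int a(\nabla z+b)\cdot\nabla(z\zeta^2)+\mathcal I\\
&-\int g\zeta^2\Big(ab\cdot\nabla w+w^2\sum_ia\nabla\nu_i\cdot\nabla n_i\Big),
\end{align*}
where $\mathcal I=\int gw^2|\nabla\nu|_a^2\zeta^2$. Since $\nabla z=g\nabla w+w\nabla g$, the terms containing $ab\cdot\nabla w$ cancel. Hence
\begin{align*}
0\le Q_\eps(z\zeta)={}&-\mathcal I+\int\big(z^2|\nabla\zeta|_a^2-2z\zeta\,ab\cdot\nabla\zeta\big)\\
&+\int\zeta^2\Big(gw^2\sum_ia\nabla\nu_i\cdot\nabla n_i-w\,ab\cdot\nabla g\Big)+o(1).
\end{align*}
By \eqref{gradg}, the last bracket is at most $C(\sqrt{eg}\,w|\nabla\nu|_a+e)$. Young's inequality gives
\begin{equation}\label{curv}
\mathcal I\lesssim\int e(\zeta^2+|\nabla\zeta|^2)+o(1).
\end{equation}

\emph{Step 2: a bound on the variation of $u^2$.} On $\{w>2\}$ we have
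\[
\sigma\cdot\nabla[R(w)]=w\,\partial_\nu[S(w)]=-w(\lambda u+f)-e\dv\nu.
\]
Testing \eqref{state} with $R(w)g\zeta^2$, which vanishes on $\partial\Omega$, therefore gives
\[
\int_{\{w>2\}}(\lambda u+f)(w+R)g\zeta^2=\int_{\{w>2\}}\big(-eg\zeta^2\dv\nu+SR\zeta^2\partial_\nu g+2SRg\zeta\partial_\nu\zeta\big).
\]
Only derivatives orthogonal to $\nu$ contribute to $\dv\nu$, so $e|\dv\nu|\lesssim\sqrt e\,w|\nabla\nu|_a$. By \eqref{Rbound}, we have $SR\le e$ and $SR\le w\sqrt{3eS'}$. Together with \eqref{gradg}, these inequalities give
\[
SR|\partial_\nu g|\lesssim\sqrt{eg}\,w|\nabla\nu|_a+e.
\]
Thus the right-hand side of the identity is at most
\[
C\Big(\mathcal I\int e\zeta^2\Big)^{1/2}+C\int e(\zeta^2+\zeta|\nabla\zeta|).
\]
On $\{w\le2\}$ we have $wg\le4$. Also $w=wg+n\cdot\nabla u$, and
\[
\int u\,(n\cdot\nabla u)\,\zeta^2=-\frac12\int u^2\dv(n\zeta^2).
\]
Combining these facts with \eqref{curv} and multiplying by $\lambda$, we find, for every $s\in(0,1]$,
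\begin{equation}\label{BV}
\int U|\nabla U|\zeta^2\lesssim\int(\mu+U^2)\Big(\frac{\zeta^2}s+s|\nabla\zeta|^2\Big)+\lambda\int U\zeta^2+o(1).
\end{equation}

\emph{Step 3: the covering.} Let $s_\eps(x)$ be the supremum of the $t\le1$ for which $B(x,t)$ is stable, and zero if there is no such $t$. These functions are $1$-Lipschitz, so a subsequence converges uniformly on $\overline\Omega$ to some $s_0$. Set $s(x)=\max\{s_0(x),h\}$.

There are no three disjoint unstable balls. For $t\le1$, the set $\{s<t\}$ therefore contains no three points at mutual distances at least $2t$. Hence it is covered by two balls of radius $2t$.

Choose a maximal disjoint family $B(x_j,s_j/20)$ with $x_j\in\Omega$ and $s_j=s(x_j)$. Since $s$ is $1$-Lipschitz, the balls $D_j$ cover $\Omega$. Disjointness and the covering of $\{s<t\}$ bound the number of radii in each dyadic interval. For radii comparable to $1$, the boundedness of $\Omega$ suffices. If $x\in2D_j\cap\Omega$, then $2s(x)/3\le s_j\le2s(x)$, and this bounds the overlap.

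\emph{Step 4: the limiting eigenfunction.} If $\zeta$ is supported in $\overline{2D_j}$, then \eqref{BV} holds for the limiting eigenfunction with $s=s_j$ and no error term. For $s_j>h$, this follows from strong $H^1$ convergence. For $s_j=h$, it follows from $|\nabla U|\le\sqrt\mu/h$.

Take $\xi=(1-2|x-x_j|/s)_+$ and $\zeta=\xi^{N+1}$. This gives \eqref{cov1}. Set $Y=\|U^2\zeta^2\|_{L^{N/(N-1)}}$. The $W^{1,1}$ Sobolev inequality, \eqref{BV}, and Proposition \ref{prp_first} with cutoff $\xi^N$ give
\[
Y+\int U|\nabla U|\zeta^2\lesssim\frac1s\int U^2\xi^{2N}+s^{N-3}.
\]
By H\"older's inequality,
\[
\frac1s\int U^2\xi^{2N}\le\frac1s\Big(\int_{2D_j}U\Big)^{\frac2{N+1}}Y^{\frac N{N+1}}\lesssim s^{\frac{N-3}{N+1}}Y^{\frac N{N+1}}.
\]
Absorbing $Y$ proves \eqref{cov2}, since $N(N-3)/(N-1)=N-p$.
\end{proof}

We also need a global bound on second derivatives and a Pohozaev inequality.

\begin{prp}[global estimates]\label{prp_global}
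Let $\mathcal D=\limsup_{\eps\to0}\int|\nabla w_\eps|_{a_\eps}^2$. Then $\mathcal D\lesssim\kappa(1+M)$. If $\Omega$ is convex, then $\mathcal D\le\kappa M$ and $\lambda m\le2M/N$.
\end{prp}

\begin{proof}
We work with $u_\eps$. Let $H$ be the sum of the principal curvatures of $\partial\Omega$, with $H\ge0$ for convex domains. On $\partial\Omega$ we have $\sigma=Sn$ and $\dv\sigma=0$, so $(\partial_n\sigma)\cdot n=HS$. Multiplying \eqref{diff} by $u_i$ and using $a\nabla u_i=\partial_i\sigma$, we obtain
\[
\int|\nabla w|_a^2\le\sum_i\int|\nabla u_i|_a^2=\lambda\int w^2-\int_{\partial\Omega}He+o(1).
\]
Since $\lambda\int w^2\le\kappa M+o(1)$, this gives $\mathcal D\le\kappa M$ for convex $\Omega$.

Set $F(w)=\int_0^wS\,dt$, so that $0\le F\le e$. For a smooth field $X$, integrating the divergence of $(X\cdot\nabla u)\sigma-FX$ gives
\begin{equation}\label{rellich}
-\int_{\partial\Omega}(e-F)X\cdot n=\int\Big[\Big(\frac{\lambda u^2}2-F\Big)\dv X+\sum_{i,k}\sigma_ku_i\partial_kX_i\Big]+o(1).
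\end{equation}
With $X=-n$, we get $\int_{\partial\Omega}(e-F)\lesssim M/\lambda+o(1)\lesssim\kappa M+o(1)$. For small $\eps$ we have $P(\kappa/2)\ge\kappa/4$ and $S(\kappa/2)^2\le2$. Hence
\[
e-F=\int_0^wPSS'\,dt\ge\frac\kappa8(S^2-2),\qquad e\le\kappa S^2\le2\kappa+8(e-F).
\]
This proves the general bound on $\mathcal D$.

Finally, $F_\eps(w_\eps)\to(e+r-1)/2$ in $L^1$. If $\Omega$ is convex, take $X=x-x_0$ with $x_0\in\Omega$. The left-hand side of \eqref{rellich} is nonnegative, and the right-hand side tends to $M/\lambda-Nm/2$.
\end{proof}

\subsection{Main theoretical results}

\begin{thm}[universal bound at local minimizers]\label{thm_upper}
For every $\kappa>1$ and $0<\gamma<|\Omega|$, every $L^1$-local minimizer $r$ satisfies
\[
\lambda(r)\lesssim\frac1{1+m}.
\]
\end{thm}

\begin{proof}
If $h=(\kappa\lambda)^{-1/2}>h_0$, then $\lambda\lesssim1/\kappa\lesssim1/(1+m)$. Assume $h\le h_0$. By \eqref{basic} and $\lambda\le\Lambda$, it suffices to prove $M\lesssim1$.

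For $N\ge3$, Proposition \ref{prp_cover} and H\"older's inequality give
\[
M\lesssim\sum_js_j^{N-2}\lesssim1.
\]

Let $N=2$, so that $p=4$. Proposition \ref{prp_cover} gives
\[
|\{U\ge t\}|\lesssim\sum_{s_j\le1/t}s_j^2+t^{-4}\sum_{s_j>1/t}s_j^{-2}\lesssim t^{-2}.
\]
Thus $M_t=\int_{\{t\le U<2t\}}U^2$ satisfies $M_t\lesssim1$ for each $t\in\{1,2,4,\dots\}$. Only the finitely many levels $t\lesssim1/h$ occur. We show that all but six of them satisfy a better estimate.

Let $G_t$ be the continuous function that equals $t$ on $[t,2t]$, vanishes outside $(t/2,4t)$, and is affine in between. Let $\Psi$ be the continuous function that equals $1$ on $[0,\kappa/4]$, vanishes on $[\kappa/2,\infty)$, and is affine in between. Consider
\[
\varphi_t=G_t(\lambda u_\eps)\Psi(w_\eps).
\]
If $t=2^j$ and $j$ ranges over one residue class modulo $3$, the pairwise products of these functions vanish. Hence $Q_\eps(\varphi_t)\ge0$ except for at most six values of $t$. Along a subsequence, the exceptional values do not depend on $\eps$.

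By Proposition \ref{prp_approx}(b), $S_\eps'(w)w^2\le4$ on $[0,\kappa/2]$ for small $\eps$. For a non-exceptional $t$, it follows that
\[
\lambda_\eps\int\varphi_t^2\lesssim\lambda^2|\{t/2<\lambda u_\eps<4t\}|+\frac{t^2}{\kappa^2}\int|\nabla w_\eps|_{a_\eps}^2.
\]
We let $\eps\to0$, divide by $\lambda$, and use Proposition \ref{prp_global} to get
\[
t^2|\{t\le U<2t,\ w\le\kappa/4\}|\lesssim|\{t/2\le U\le4t\}|+h^2t^2(1+M).
\]
On $\{w>\kappa/4\}$ we have $\mu\ge1/(16h^2)$, so this set has measure at most $16h^2M$. Therefore
\[
M_t\lesssim|\{t/2\le U\le4t\}|+h^2t^2(1+M).
\]

Fix $\delta\in(0,1/2)$ and sum this estimate over the non-exceptional $t\le\delta/h$. At most $C\log(1/\delta)$ levels remain, and for these we use $M_t\lesssim1$. Including the set $\{U<1\}$, we obtain
\[
M\le C\log(1/\delta)+C\delta^2(1+M).
\]
A small choice of $\delta=\delta(\Omega)$ gives $M\lesssim1$.
\end{proof}

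\begin{thm}[improved bound on convex domains]\label{thm_convex}
Let $\Omega$ be convex, $N\ge3$, and $m\ge6|\Omega|$. Every $L^1$-local minimizer $r$ satisfies $\lambda(r)\lesssim1/(\kappa v^{2/N})$.
\end{thm}

\begin{proof}
We may again assume $h\le h_0$. Set $T=(|\sigma|-1)_+=(w-\kappa)_+/\kappa$. Since $e=r|\sigma|^2$, we have $e\le r+2e\min\{T,1\}$. By Proposition \ref{prp_global} and the assumption on $m$,
\[
\lambda\int r=\lambda|\Omega|+\lambda m\le\frac M6+\frac{2M}3.
\]
Consequently,
\begin{equation}\label{thick}
M\le12\int\mu\min\{T,1\}.
\end{equation}

For $\delta>0$, test \eqref{state} with $R(w_\eps)\min\{\lambda u_\eps,\delta/h\}$. The approximate solution satisfies $R\le w$ and $|\sigma\cdot\nabla[R(w)]|\le\sqrt e\,|\nabla w|_a$. Hence
\[
\limsup_{\eps\to0}\int_{\{\lambda u_\eps<\delta/h\}}\lambda e_\eps R_\eps(w_\eps)\le\frac\delta h\Big(\|U\|\,\|w\|+\sqrt{M\mathcal D/\lambda}\Big)\le2\delta\kappa M.
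\]
For $w\ge\kappa$ we have $R_\eps(w)\ge P_\eps(\kappa)(S_\eps(w)-S_\eps(\kappa))$, and the right-hand side converges locally uniformly to $w-\kappa$. Fatou's lemma yields
\[
\int_{\{U<\delta/h\}}\mu T\le2\delta M.
\]
In particular, $\int\mu T\lesssim M$, because $U\lesssim1/h$.

Take $\delta=1/96$ and a large $T_0=T_0(\Omega)$. Each of the sets $\{U<\delta/h\}$ and $\{T>T_0\}$ contributes at most $M/4$ to the right-hand side of \eqref{thick}. Outside these sets, $\mu=|\sigma||\nabla U|\lesssim hU|\nabla U|$. Thus
\[
M\lesssim h\sum_j\int_{D_j}U|\nabla U|.
\]

Let $\ell>1$. For $s_j>\ell h$ we use \eqref{cov1}, the bounded overlap, and $\lambda\int U\lesssim\lambda\lesssim M$. For $h\le s_j\le\ell h$ we use \eqref{cov2}. The result is
\[
M\lesssim M/\ell+\sum_{s_j\le\ell h}s_j^{N-2}\lesssim M/\ell+(\ell h)^{N-2}.
\]
A large choice of $\ell=\ell(\Omega)$ gives $M\lesssim h^{N-2}$. Since $\lambda(\kappa-1)v\le M$ and $\kappa\ge8$, we obtain $v\lesssim h^N$. This is the assertion.
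\end{proof}

\section{Applications: local and global optimal designs}\label{sec_app}

\subsection{The optimal value}

\begin{prp}[order of the optimal value]\label{prp_value}
For every $\kappa>1$ and $0<\gamma<|\Omega|$,
\[
\frac1{1+(\kappa-1)v^{2/N}}\lesssim\lambda_*\lesssim\frac1{1+(\kappa-1)v^{2/N}}.
\]
\end{prp}

\begin{proof}
The Sobolev and H\"older inequalities give
\[
\|u\|^2\lesssim\|\nabla u\|_{L^{2N/(N+2)}}^2\le\|r\|_{L^{N/2}}E(r,u),
\]
and $\|r\|_{L^{N/2}}\le|\Omega|^{2/N}+(\kappa-1)v^{2/N}$. This proves the lower bound. For the upper bound, choose $r\in\cR_m$ equal to $\kappa$ on a ball in $\Omega$ of volume $cv$. The first eigenfunction of this ball gives $\lambda(r)\lesssim1/(\kappa v^{2/N})$. We also have $\lambda_*\le\Lambda$.
\end{proof}

For $N\ge3$, a small ball of material 1 can thus produce a very small eigenvalue even when $m$ is small. We next construct local minimizers that do not use this concentration.

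\subsection{Local minimizers with a large eigenvalue}

Let $\phi>0$ be the first Dirichlet eigenfunction of $-\Delta$ in $\Omega$ with $\|\phi\|=1$, and let $A=\max\phi$. Let $u_r>0$ be the first eigenfunction of the design $r$ with $\|u_r\|=1$. For fixed $\kappa$, we have the implication
\begin{equation}\label{compact}
r_n\overset*\rightharpoonup r,\quad\limsup\lambda(r_n)\le\lambda(r)\quad\Longrightarrow\quad u_{r_n}\to u_r\ \text{uniformly}.
\end{equation}
Indeed, the $u_{r_n}$ are bounded in $H^1_0(\Omega)$ and in a H\"older space on $\overline\Omega$. By \eqref{dual}, every limit is a nonnegative normalized first eigenfunction for $r$, and this function is unique.

Set $G(t)=2\int_0^{|t|}\min\{t',A+3\}\,dt'$. This function is Lipschitz and satisfies $G(t)\le t^2$, with equality for $|t|\le A+3$. We consider the truncated problem
\begin{equation}\label{trunc}
\min\Big\{E(r,u)\ \Big|\ r\in\cR_m,\ u\in H^1_0(\Omega),\ \int G(u)=1\Big\}.
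\end{equation}
By \eqref{dual}, it has a solution with $u\ge0$. Its value lies in $[\lambda_*,\Lambda]$.

\begin{prp}[the truncation is inactive]\label{prp_trunc}
There is $m_0=m_0(\Omega)>0$ with the following property. If $\kappa\ge2$ and $m\le m_0$, then every solution $(r,u)$ of \eqref{trunc} with $u\ge0$ satisfies
\[
u=u_r\le A+2,\qquad\lambda(r)\ge\Lambda/2,
\]
and $r$ is a weak$^*$ local minimizer of \eqref{P}.
\end{prp}

\begin{proof}
Consider any sequence of such solutions with $m\to0$ and arbitrary $\kappa\ge2$. We omit the index and write $w=|\nabla u|$. We first show that eventually $u\le A+2$ and $E(r,u)\ge\Lambda/2$.

Since $(\int w)^2\le\Lambda(|\Omega|+m)$, a subsequence of $u$ converges in $L^1$ to some $u_*\ge0$ with $\int G(u_*)=1$. We have $r\to1$ in $L^1$. Using fields $X\in C_c^\infty(\mathbb{R}^N)^N$ in \eqref{dual}, we find that the zero extension of $u_*$ belongs to $H^1(\mathbb{R}^N)$. Hence $u_*\in H^1_0(\Omega)$ and
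\[
\Lambda\le\Lambda\|u_*\|^2\le\|\nabla u_*\|^2\le\liminf E(r,u)\le\Lambda.
\]
Thus $u\to\phi$ in $L^1$ and $E(r,u)\to\Lambda$ along the whole sequence.

The design $r$ minimizes $E(\cdot,u)$ on $\cR_m$. Hence there is $L\ge0$ such that $w/r\le\sqrt L$ on $\{r<\kappa\}$ and $w/r\ge\sqrt L$ on $\{r>1\}$. Since $\int_{\{r\ge2\}}r\le2m$,
\[
\int u\lesssim\int w\le2\sqrt L\,|\Omega|+\sqrt{2\Lambda m}.
\]
Eventually $\sqrt L\ge c$, and then $w^2/r\ge cw-c^2$ a.e.

The Euler equation in $u$ is $-\dv(\nabla u/r)=\lambda'\min\{u,A+3\}$. Testing it with $u$ gives $0<\lambda'\le2\Lambda$. Set $q(t)=|\{u>t\}|$ and $Y(t)=\int(u-t)_+$. Testing with $(u-t)_+$ and using the $W^{1,1}$ Sobolev inequality gives
\[
Y(t)\lesssim q(t)^{1/N}\int_{\{u>t\}}w\lesssim q(t)^{1/N}\big(q(t)+Y(t)\big).
\]
Both $q(A+1)$ and $Y(A+1)$ tend to zero. For $t\ge A+1$ we can therefore absorb the last term and obtain $Y\lesssim q^{1+1/N}$. Since $Y'=-q$ a.e., it follows that $(Y^{1/(N+1)})'\le-c$ as long as $Y>0$. Eventually $Y(A+2)=0$.

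This proves the existence of $m_0$ such that $u\le A+2$ and $E(r,u)\ge\Lambda/2$ whenever $m\le m_0$. In that case $u$ is a nonnegative normalized eigenfunction, so $u=u_r$ and $\lambda(r)=E(r,u)$.

Finally, the weak$^*$ topology on $\cR_m$ is metrizable. If $r$ were not a weak$^*$ local minimizer, there would be $r_n\overset*\rightharpoonup r$ in $\cR_m$ with $\lambda(r_n)<\lambda(r)$. By \eqref{compact}, eventually $u_{r_n}\le A+3$. Then $(r_n,u_{r_n})$ would be admissible in \eqref{trunc} with a smaller value, a contradiction.
\end{proof}

\subsection{The sharp gap and non-uniqueness}

Let $\Gamma(\kappa,v)$ be the supremum of $\lambda(r)/\lambda_*$ over the $L^1$-local minimizers for the given $\kappa$ and $v$. Thus $\Gamma(\kappa)=\sup_v\Gamma(\kappa,v)$.

\begin{thm}[sharp gap between local and global minimizers]\label{thm_gap}
Let $\Omega\subset\mathbb{R}^N$, $N\ge2$, be a smooth bounded domain. For all $\kappa>1$,
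\begin{equation}\label{gap}
\kappa^{1-2/N}\lesssim\Gamma(\kappa)\lesssim\kappa^{1-2/N}.
\end{equation}
More precisely, the following statements hold for $0<v<|\Omega|$.
\begin{itemize}
\item[(i)] $\displaystyle\Gamma(\kappa,v)\lesssim\frac{1+(\kappa-1)v^{2/N}}{1+(\kappa-1)v}$.
\item[(ii)] If $(\kappa-1)v\le m_0$, the reverse inequality also holds.
\item[(iii)] If $\Omega$ is convex and $(\kappa-1)v\ge6|\Omega|$, then $\Gamma(\kappa,v)\lesssim1$.
\end{itemize}
The lower bounds in \eqref{gap} and \textup{(ii)} are realized by weak$^*$ local minimizers.
\end{thm}

\begin{proof}
Statement (i) follows from Theorem \ref{thm_upper} and Proposition \ref{prp_value}. Statement (ii) follows from Propositions \ref{prp_value} and \ref{prp_trunc} when $\kappa\ge2$; for $\kappa<2$, a global minimizer suffices. Statement (iii) follows from (i) when $N=2$. When $N\ge3$, it follows from Theorem \ref{thm_convex}, the bound $\lambda\le\Lambda$, and Proposition \ref{prp_value}.

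We have $(\kappa-1)v^{2/N}=(\kappa-1)^{1-2/N}m^{2/N}$ and $m^{2/N}\le1+m$. Hence (i) gives the upper bound in \eqref{gap}. For large $\kappa$, the lower bound follows from (ii) with $v=m_0/(\kappa-1)$. For bounded $\kappa$, it follows from $\Gamma(\kappa)\ge1$.
\end{proof}

\begin{rmk}
Let $N\ge3$ and let $\kappa$ be large. By (ii), suboptimal local minimizers exist throughout the range $C\kappa^{-N/2}\le v\le c\kappa^{-1}$. For smaller $v$, the ratio is bounded by (i). On a convex domain, the ratio reaches the order $\kappa^{1-2/N}$ at the upper end of this range, and it is bounded again for $v\ge C\kappa^{-1}$.
\end{rmk}

\begin{thm}[non-uniqueness on every smooth domain]\label{thm_nonunique}
Let $\Omega\subset\mathbb{R}^N$, $N\ge3$, be a smooth bounded domain. For every sufficiently large $\kappa$, there is $\gamma$ such that Problem \eqref{P} has two global minimizers whose normalized eigenfunctions have different maxima. In particular, no symmetry of $\Omega$ maps one of these minimizers to the other.
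\end{thm}

\begin{proof}
Fix $\kappa\ge2$ so large that $m_0<(\kappa-1)|\Omega|$ and that $\lambda_*<\Lambda/2$ for $m=m_0$. This is possible by Proposition \ref{prp_value}. Let $I_1$ be the set of $m\in(0,m_0]$ for which some global minimizer satisfies $\max u_r\le A+2$. Define $I_2$ in the same way with the condition $\max u_r\ge A+3$.

A global minimizer with $u_r\le A+3$ solves \eqref{trunc}. By Proposition \ref{prp_trunc}, it then satisfies $u_r\le A+2$ and $\lambda(r)\ge\Lambda/2$. Hence $I_1\cup I_2=(0,m_0]$ and $m_0\in I_2$. Applying \eqref{compact} with limit $r\equiv1$ shows that all small $m$ belong to $I_1$.

Both sets are closed in $(0,m_0]$. To see this, let $m_n\to m$, and let $r_n\overset*\rightharpoonup r$ be corresponding global minimizers. Every $r'\in\cR_m$ is a uniform limit of elements of $\cR_{m_n}$, namely convex combinations of $r'$ with the constant $1$ or $\kappa$. Therefore
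\[
\lambda(r)\le\liminf\lambda(r_n)\le\limsup\lambda(r_n)\le\lambda(r').
\]
Thus $r$ is a global minimizer, and $u_{r_n}\to u_r$ uniformly by \eqref{compact}. Since $(0,m_0]$ is connected, $I_1\cap I_2\ne\emptyset$.
\end{proof}

\section{Conclusion}

For the relaxed minimization of the first Dirichlet eigenvalue with equal mass densities, we determined the order of the worst loss at an $L^1$-local minimizer on every smooth bounded domain. It is $\kappa^{1-2/N}$ in dimension $N\ge2$. In the plane, local minimality thus gives a guarantee that is uniform in the conductivities and the proportions. In dimension three and higher, neither convexity nor symmetry of the domain prevents suboptimal local minimizers or non-uniqueness at large contrast.

Two questions remain open here. The first is whether every local minimizer on a convex planar domain is global. The second is whether the same bounds hold for unequal mass densities, where the threshold in \eqref{clip} depends on the value of the eigenfunction.

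\end{document}
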